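\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,hmargin={2.5cm,2.5cm},vmargin={3cm,3cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{\textbf{Anisotropic compressed sensing without Bernstein inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of Ciuciu and Kazeykina on exact recovery from anisotropic block measurements. Their matrix and vector Bernstein inequalities are replaced by a variance computation and by the fact that the kernel of a matrix can only shrink when rows are added. The proof also replaces the ambient dimension by the sparsity in the logarithmic factor.
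\end{abstract}

\section{Introduction}

In compressed sensing (CS) one observes $y=Ax$, where $x\in\CC^n$ has a small support $S$ and $A$ has far fewer than $n$ rows. The standard way of retrieving $x$ is basis pursuit:
\begin{equation}
\label{BP}
\min_{z\in\CC^n,\ Az=y}\|z\|_1 .
\end{equation}

The classical guarantees \cite{CRT,CP,FR} concern random rows that are isotropic and incoherent. In that case about $|S|\ln n$ rows suffice. In MRI, however, data are acquired along whole trajectories, and the quality of the reconstruction depends on the position of $S$. The papers \cite{BBW,ABB} account for both features by drawing blocks of rows with a variable density.

Non-Cartesian trajectories also destroy isotropy. Isolated anisotropic measurements were treated in \cite{KG} and, in infinite dimension, in \cite{AS}. Ciuciu and Kazeykina \cite{CK} treated anisotropic blocks. They showed that a vector with random signs is recovered with probability at least $1-\varepsilon$ from
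\begin{equation}
\label{CK_bound}
m>c\,\Theta_S(\Theta_S+2)\ln^2\left(\frac{8n}{\varepsilon}\right)
\end{equation}
blocks, where $c$ is a numerical constant and $\Theta_S$ is the parameter recalled in \eqref{Theta} below.

Their proof, the only one we know of, follows \cite{ABB}. It shows that a preconditioned Gram matrix of $A$ is close to its mean, using the matrix Bernstein inequality \cite{T} on the support and a vector Bernstein inequality off the support.

We use instead that problem \eqref{BP} depends on $A$ only through $\ker A$. Let $T$ be the $S\times S$ block of the orthogonal projection onto $\ker A$. The probability of failure is controlled by the single quantity $\E\tr T^p$. Unlike the deviation of a Gram matrix from its mean, $T$ can only decrease when measurements are added. This monotonicity turns a bound on $\E T$, which is a variance computation, into a bound on $\E\tr T^p$.

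Several ingredients come from earlier work. Combining a recovery criterion of the type introduced by Fuchs \cite{F} with random signs is the approach of \cite{CR,T08}, also followed in \cite{ABB,CK}. The variance computation is Maurey's empirical method \cite{P}, applied to a sampled row space as in \cite{FKV}. Independent batches of measurements are familiar from the golfing scheme \cite{G}. Among recent papers, \cite{CZ} studies basis pursuit on random supports through the projections onto the row space and the kernel, and \cite{E} controls the residual of the randomly pivoted Cholesky algorithm through the expected trace of a function of that residual. We have not seen the argument of Lemma \ref{moment_lemma} used for sparse recovery.

Section 2 fixes the notation, section 3 states the theorem and section 4 proves it. Section 5 records a consequence for the choice of the sampling density. The two elementary inequalities that we need are proved in the Appendix.

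\section{Notation}

We work in the model of \cite{CK}. The rows of a matrix $A_0\in\CC^{n\times n}$, with $A_0^*A_0$ invertible, are partitioned into blocks $\mathcal B_1,\ldots,\mathcal B_M$. The random block $B$ equals $\mathcal B_k/\sqrt{\pi_k}$ with probability $\pi_k>0$. Given independent copies $B_1,\ldots,B_m$ of $B$, put
\begin{equation}
\label{A_def}
A=\frac1{\sqrt m}(B_j)_{j=1}^m,\qquad X=(\E[B^*B])^{-1}=(A_0^*A_0)^{-1}.
\end{equation}

Fix $S\subset\{1,\ldots,n\}$ of cardinality $s\geq1$ (the zero vector is always recovered), with complement $S^c$. Let $P_S\colon\CC^n\to\CC^s$ be the restriction $x\mapsto x_S$. The parameter $\Theta_S$ is any number satisfying
\begin{equation}
\label{Theta}
\Theta_S\geq\sqrt{\|B^*BXP_S^*\|_{\infty\to\infty}\,\|P_SXB^*B\|_{\infty\to\infty}}\quad\text{a.s.}
\end{equation}

Write $G=B^*BXP_S^*$ and $G_j=B_j^*B_jXP_S^*$. The two matrices in \eqref{Theta} are $G$ and $G^*$. Since $\|G\|_{2\to2}^2$ is an eigenvalue of $G^*G$, it is at most $\|G^*G\|_{\infty\to\infty}\leq\Theta_S^2$. Hence
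\begin{equation}
\label{G_moments}
\E\,Gu=P_S^*u,\qquad \E\|Gu\|_2^2\leq\Theta_S^2\|u\|_2^2\qquad\text{for all }u\in\CC^s .
\end{equation}
In particular $\Theta_S\geq1$, because $\|u\|_2^2=\|\E\,Gu\|_2^2\leq\E\|Gu\|_2^2$.

The inner product is linear in its first argument, and $e_1,\ldots,e_n$ are the coordinate vectors. For self-adjoint matrices, $U\preceq V$ means that $V-U$ is positive semidefinite; it implies $\tr(UW)\leq\tr(VW)$ for every $W\succeq0$. The sign $\sgn(z)=z/|z|$, with $\sgn(0)=0$, is applied to vectors entrywise. A Rademacher (resp.\ Steinhaus) sequence has independent entries, uniform on $\{-1,1\}$ (resp.\ on the unit circle).

\section{Main result}

\begin{theorem}
\label{main}
Let $A$ and $\Theta_S$ be as in \eqref{A_def} and \eqref{Theta}, and let $0<\varepsilon<1$. Consider a real or complex vector $x$ with support $S$ for which $\sigma=\sgn(x_S)$ is a Rademacher or Steinhaus sequence independent of $A$. If
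\begin{equation}
\label{m_bound}
m\geq12\,\Theta_S^2\ln^2\left(\frac{\mathrm e s}{\varepsilon}\right),
\end{equation}
then, with probability at least $1-\varepsilon$, problem \eqref{BP} with $y=Ax$ has $x$ as its only minimizer.
\end{theorem}

\begin{rem}
Since $\mathrm es\leq8n$, condition \eqref{CK_bound} with $c=12$ implies \eqref{m_bound}. Thus Theorem \ref{main} contains Theorem 1 of \cite{CK}, whose proof gives $c=128$. The independence of $\sigma$ and $A$ is implicit in \cite{CK}, where it is needed to apply Hoeffding's inequality.
\end{rem}

\section{Proof}

We say that recovery \emph{fails} if $x$ is not the only minimizer of \eqref{BP}. In the first step the matrix is fixed and only the signs are random.

\begin{prop}
\label{sign_prop}
Let $A$ be a fixed matrix with $n$ columns, $\Pi$ the orthogonal projection onto $\ker A$, and $T=P_S\Pi P_S^*$. For $x$ as in Theorem \ref{main} and every integer $p\geq1$,
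\[
\PP(\text{recovery fails})\leq(4p)^p\tr T^p .
\]
\end{prop}

\begin{proof}
Put $R=P_S\Pi$, so that $T=RR^*\succeq0$. We may assume $\|T\|_{2\to2}\leq1/2$, since otherwise the right-hand side exceeds $1$. The vectors $w_l=(I_s-T)^{-1}Re_l$ then satisfy $\|w_l\|_2\leq2\|Re_l\|_2$.

Let $h\in\ker A\setminus\{0\}$. From $h=\Pi h$ we get $h_S=Rh=Th_S+\sum_{l\in S^c}h_lRe_l$, that is,
\[
h_S=\sum_{l\in S^c}h_lw_l .
\]
In particular $h_{S^c}\neq0$. Since $|x_j+h_j|\geq|x_j|+\re(h_j\overline{\sigma_j})$ for $j\in S$, we have
\[
\|x+h\|_1-\|x\|_1\geq\re\langle h_S,\sigma\rangle+\sum_{l\in S^c}|h_l|
\geq\sum_{l\in S^c}|h_l|\bigl(1-|\langle w_l,\sigma\rangle|\bigr).
\]
Hence recovery can fail only if $|\langle w_l,\sigma\rangle|\geq1$ for some $l\in S^c$. By the inequalities of Markov, Khintchine \eqref{khintchine} and Jensen \eqref{jensen}, this has probability at most
\[
\sum_{l\in S^c}\E|\langle w_l,\sigma\rangle|^{2p}
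\leq(4p)^p\sum_{l=1}^n\langle R^*Re_l,e_l\rangle^p
\leq(4p)^p\tr\bigl[(R^*R)^p\bigr]=(4p)^p\tr T^p. \qedhere
\]
\end{proof}

It remains to estimate $\E\tr T^p$ for the random matrix \eqref{A_def}. For a nonempty set $J\subset\{1,\ldots,m\}$, let $\Pi_J$ be the orthogonal projection onto $\bigcap_{j\in J}\ker B_j$, and let $T_J=P_S\Pi_JP_S^*$. Then $T=T_{\{1,\ldots,m\}}$. Enlarging the index set shrinks the common kernel, so
\begin{equation}
\label{monotone}
0\preceq T_J\preceq T_K\qquad\text{whenever }K\subset J .
\end{equation}

\begin{lemma}
\label{mean_lemma}
For every nonempty $J$ we have $\E\,T_J\preceq(\Theta_S^2/|J|)\,I_s$.
\end{lemma}

\begin{proof}
For $j\in J$ the range of $G_j$ lies in the range of $B_j^*$, which is orthogonal to $\ker B_j$. Thus $\Pi_JG_j=0$, and for every $u\in\CC^s$
\[
\langle T_Ju,u\rangle=\|\Pi_JP_S^*u\|_2^2
=\Bigl\|\Pi_J\frac1{|J|}\sum_{j\in J}(P_S^*u-G_ju)\Bigr\|_2^2
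\leq\Bigl\|\frac1{|J|}\sum_{j\in J}(P_S^*u-G_ju)\Bigr\|_2^2 .
\]
The summands are independent. By \eqref{G_moments} they are centred and have mean square norm $\E\|Gu\|_2^2-\|u\|_2^2\leq\Theta_S^2\|u\|_2^2$. The right-hand side therefore has expectation at most $\Theta_S^2\|u\|_2^2/|J|$.
\end{proof}

\begin{lemma}
\label{moment_lemma}
If $p,q\geq1$ are integers and $|J|\geq pq$, then $\E\tr T_J^p\leq s\,(\Theta_S^2/q)^p$.
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=1$, take the trace in Lemma \ref{mean_lemma}. Now let $|J|\geq(p+1)q$, and split $J$ into disjoint sets $K$ and $L$ with $|K|\geq pq$ and $|L|=q$. Let $(u_i)$ be an orthonormal eigenbasis of $T_J$, with eigenvalues $\lambda_i\geq0$. By \eqref{monotone} and \eqref{jensen},
\[
\lambda_i^p\leq\langle T_Ku_i,u_i\rangle^p\leq\langle T_K^pu_i,u_i\rangle .
\]
Multiply by $\lambda_i$, sum over $i$, and use $T_J\preceq T_L$:
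\[
\tr T_J^{p+1}\leq\tr(T_JT_K^p)\leq\tr(T_LT_K^p).
\]
The matrices $T_L$ and $T_K$ are independent, so Lemma \ref{mean_lemma} and the induction hypothesis give
\[
\E\tr T_J^{p+1}\leq\tr\bigl(\E[T_L]\,\E[T_K^p]\bigr)\leq\frac{\Theta_S^2}{q}\,\E\tr T_K^p\leq s\left(\frac{\Theta_S^2}{q}\right)^{p+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $p=\lceil\ln(s/\varepsilon)\rceil$ and $q=\lceil4\mathrm ep\,\Theta_S^2\rceil$. Then $1\leq p\leq\ln(\mathrm es/\varepsilon)$. Also $q\leq12p\,\Theta_S^2$, since $\Theta_S\geq1$ and $4\mathrm e+1<12$. Thus \eqref{m_bound} gives $m\geq pq$. Apply Proposition \ref{sign_prop} conditionally on $A$, and then Lemma \ref{moment_lemma}:
\[
\PP(\text{recovery fails})\leq(4p)^p\,\E\tr T^p\leq s\left(\frac{4p\,\Theta_S^2}{q}\right)^p\leq s\,\mathrm e^{-p}\leq\varepsilon. \qedhere
\]
\end{proof}

\begin{rem}
\label{second_moment}
Assumption \eqref{Theta} was used only through \eqref{G_moments}. The theorem therefore holds with $\Theta_S^2$ replaced by any upper bound for $\|\E[G^*G]\|_{2\to2}$.
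\end{rem}

\section{Optimal sampling strategies}

Remark \ref{second_moment} gives a Euclidean version of the sampling densities of \cite{CK}. Put $g_k=\|\mathcal B_k^*\mathcal B_kXP_S^*\|_{2\to2}$ and suppose that all $g_k$ are positive. For isolated measurements $\mathcal B_k=a_k^*$, this is $g_k=\|a_k\|_2\|P_SXa_k\|_2$.

\begin{prop}
In Theorem \ref{main} one may replace $\Theta_S^2$ by $\sum_kg_k^2/\pi_k$. This sum is smallest for $\pi_k=g_k/\sum_ig_i$, and it then equals $(\sum_kg_k)^2$.
\end{prop}

\begin{proof}
We have $\|\E[G^*G]\|_{2\to2}\leq\E\|G\|_{2\to2}^2=\sum_kg_k^2/\pi_k$, so Remark \ref{second_moment} applies. The second claim is the Cauchy--Schwarz inequality.
\end{proof}

Since $\|G\|_{2\to2}\leq\Theta_S$, we have $g_k\leq\pi_k\Theta_S$ for every density $\pi$. Hence $\sum_kg_k$ never exceeds the optimal value of $\Theta_S$ found in \cite{CK}.

\section{Conclusion}

The recovery theorem of \cite{CK} follows from two estimates: the failure probability is at most $(4p)^p\,\E\tr T^p$, and $\E\tr T^p\leq s(\Theta_S^2/q)^p$ when $m\geq pq$. Neither requires a Gram matrix to concentrate. As in \cite{CK}, the number of blocks is quadratic in $\Theta_S$; we do not address whether a linear bound, like the isotropic one of \cite{ABB}, holds in this setting.

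\section*{Appendix}

Both inequalities below are classical.

\begin{prop}[Jensen's inequality]
For a matrix $H\succeq0$, a unit vector $u$ and an integer $p\geq1$,
\begin{equation}
\label{jensen}
\langle Hu,u\rangle^p\leq\langle H^pu,u\rangle .
\end{equation}
\end{prop}

\begin{proof}
Let $(v_i)$ be an orthonormal eigenbasis of $H$. Apply the convexity of $t\mapsto t^p$ on $[0,\infty)$ to the eigenvalues of $H$, with weights $|\langle u,v_i\rangle|^2$.
\end{proof}

\begin{prop}[Khintchine's inequality]
For $w\in\CC^s$, a Rademacher or Steinhaus sequence $\sigma$ and an integer $p\geq1$,
\begin{equation}
\label{khintchine}
\E|\langle w,\sigma\rangle|^{2p}\leq p^p\|w\|_2^{2p}.
\end{equation}
\end{prop}

\begin{proof}
Expand $\langle w,\sigma\rangle^p\,\overline{\langle w,\sigma\rangle}{}^{\,p}$. The term with indices $(j_1,\ldots,j_{2p})$ has modulus $|w_{j_1}\cdots w_{j_{2p}}|$. By the symmetries $\sigma_j\mapsto-\sigma_j$, its mean vanishes unless the $2p$ positions can be split into pairs carrying equal indices. The terms compatible with a given pairing have total modulus $\|w\|_2^{2p}$. The number of pairings is $1\cdot3\cdots(2p-1)$, which is at most $p^p$ by the arithmetic--geometric mean inequality.
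\end{proof}

\end{document}
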